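\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}

\title{Shortest conformal confidence intervals\\ under symmetric and unimodal errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given independent symmetric errors, the conformal shrinkage interval of Zhang and Tuoto covers the in-sample means at half the length of a prediction interval, without any variance estimate. We study how much shorter a method with the same finite-sample coverage can be, evaluating length at a symmetric unimodal residual density. If the density is log-concave, no improvement is possible, even if the errors are known to be unimodal. If it has tails of order $|x|^{-a-1}$, unimodality of the errors changes the order of the length as the miscoverage $\eps$ tends to zero. The shrinkage interval has length of order $\eps^{-1/a}$. The optimum has order $\eps^{-1/(a+1)}$ for $a>(\sqrt5-1)/2$, with an explicit sharp constant, and $\eps^{1-1/a}$ for $a<(\sqrt5-1)/2$. One method, valid in finite samples and not tuned to the density, attains these bounds as the number of units grows. For residuals that are normal scale mixtures, the same orders are optimal under normal errors with unknown variances.
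\end{abstract}

\section{Introduction} \label{sec:intro}

Conformal methods (Vovk et al., 2005; Lei et al., 2018) give finite-sample intervals for unobserved outcomes, however poor the regression function. Zhang and Tuoto (2026) showed that they can also give intervals for the unknown means of the observed outcomes. One moves each outcome halfway to its regression prediction and halves the conformal radius. We ask whether any other method can do better.

Specifically, for the units $s=\{1,\dots,m\}$, let
\[
y_i=\theta_i+e_i ,
\]
where the $\theta_i$ are unknown constants and the errors $e_i$ are independent. The error distributions are unknown and may differ between the units. They belong to a class $\cE$, which is one of the following.
\begin{itemize}[leftmargin=6mm,itemsep=0pt]
\item $\cS$: all distributions symmetric about $0$.
\item $\cU$: the symmetric unimodal distributions. By Khintchine's theorem (Dharmadhikari and Joag-Dev, 1988), these are the mixtures of uniform distributions on $[-w,w]$, $w\ge0$.
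\item $\cN$: the distributions $\text{N}(0,\psi)$, $\psi\ge0$.
\end{itemize}
A method outputs jointly measurable sets $\cC_1,\dots,\cC_m$. They may use all the data, may be randomised, and need not be intervals. The method is \emph{valid over $\cE$} if
\begin{equation} \label{cvr}
\frac1m\sum_{j=1}^m\Pr(\theta_j\in\cC_j)\ge 1-\eps
\end{equation}
for all $\theta_1,\dots,\theta_m$ and all error distributions in $\cE$. The probability is over the errors and any randomisation. It is not conditional on the realised outcomes.

Let $\mu_i$ be the values of a pre-trained regression function, treated as constants, and put
\[
u_i=y_i-\mu_i,\qquad \dot\theta_i=\tfrac12(y_i+\mu_i).
\]
Let $t_j(k)$ be the $k$th largest of $\{|u_i|:i\ne j\}$. The \emph{conformal shrinkage interval (CSI)} of Zhang and Tuoto, calibrated on all the other units, is $\dot\theta_j\pm\frac12t_j(k)$. It is valid over $\cS$ when $1\le k\le m\eps$.

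\subsection{Small area estimation without variance estimates}

In small area estimation, $y_i$ is the direct estimator for area $i$, and \eqref{cvr} is coverage over repeated sampling from a fixed population; see also Zhang (2007). The class $\cN$ is the sampling model of Fay and Herriot (1979), with nothing known about the sampling variances. Symmetry of a direct estimator is usually justified by a normal approximation, which suggests unimodality as well. It is therefore useful to know what the CSI loses by using symmetry alone.

We require \eqref{cvr} for every population, and compare valid methods by their \emph{mean length} $m^{-1}\sum_j\E|\cC_j|$ when the residuals $u_i$ are independent and identically distributed (IID) with density $p$. Here $|\cC_j|$ is Lebesgue measure. This comparison does not depend on how a residual divides into a random effect and a sampling error. Define
\[
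L_\cE(\eps)=\text{the infimum of the mean length at $p$, over all $m$ and all methods valid over $\cE$}.
\]
A lower bound on $L_\cE$ holds at every sample size, even for methods tailored to $p$. Clearly $L_\cN\le L_\cU\le L_\cS$.

\emph{In all statements about length, $p$ is even, continuous, positive, nonincreasing on $[0,\infty)$, and has a finite absolute moment of some positive order.} The statements about validity do not involve $p$. Define $q=q(\eps)$ and, for $\eps<p(0)$, $\rho=\rho(\eps)$ by
\[
\Pr(|u|>q)=\eps,\qquad p(\rho)=\eps,
\]
taking the largest solution for $\rho$. The mean length of the CSI with $k=\lfloor m\eps\rfloor$ tends to $q$.

\subsection{Shortest conformal confidence intervals}

We first show that $L_\cS=q$ for every such $p$, and that $L_\cU=q$ when $p$ is log-concave. Our main result, Theorem \ref{thm:main}, concerns regularly or rapidly varying tails as $\eps\to0$. Unless the tails are extremely heavy, $L_\cU$ is an explicit multiple of $\rho$ to first order. Thus the shortest length is set by the point where the \emph{density} falls to $\eps$, whereas the CSI is set by the point where the \emph{tail probability} does. For Cauchy residuals this replaces $\eps^{-1}$ by $\eps^{-1/2}$.

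Two lines of work are closest. One is Zhang and Tuoto (2026), from whom we take the centre $\dot\theta_j$ and the reflection identity \eqref{reflect} below. They give no lower bound on length. The other concerns intervals of the form $y\pm c|y-\mu|$ from a single observation of unknown scale; see Abbott and Rosenblatt (1962), Edelman (1990) for unimodal errors, and Portnoy (2019) for optimality under normality. The idea that a unimodal outcome seldom lands near a distant guess comes from there. Those intervals use no other units, and $c$ has order $1/\eps$. We combine the two mechanisms, and the combination can have a smaller order of length than either.

Empirical Bayes intervals with marginal coverage (Armstrong et al., 2022; Xie, 2026) require known or consistently estimated sampling variances. Conformal sets for conditional medians and other latent quantities (Medarametla and Cand\`es, 2021; Zheng et al., 2026) concern a new unit whose outcome is not observed. Our lower bounds follow the Neyman--Pearson approach to expected length of Pratt (1961). As in Barber (2020), they use latent structures that leave the distribution of the data unchanged.

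\subsection{Outline of development}

Section \ref{sec:limits} gives the lower bounds and two new intervals, one in closed form and one attaining the sharp constants. Section \ref{sec:illustration} illustrates them, and Section \ref{sec:final} lists what remains open. All proofs are in Appendix \ref{sec:proof}.

\section{Limits of conformal confidence inference} \label{sec:limits}

\subsection{Optimality of halving}

Let $\delta_i=\theta_i-\mu_i$, so that $u_i=\delta_i+e_i$. Call $u_i'=\delta_i-e_i$ the \emph{reflected residual}. For any $R\ge0$,
\begin{equation} \label{reflect}
\theta_j\in\big[\dot\theta_j-\tfrac12R,~\dot\theta_j+\tfrac12R\big]\quad\Leftrightarrow\quad |u_j'|\le R .
\end{equation}
The CSI works because $u_j'$ and $u_j$ have the same distribution. Conversely, a valid method must allow for every admissible joint distribution of $(\delta,e)$ that fits under $p$.

\begin{lemma} \label{lem:lower}
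Let $Q$ be a measure for $(\delta,e)$ under which the distribution of $e$ given $\delta$ belongs to $\cE$. Suppose $(u,\delta)$, where $u=\delta+e$, has a density $r(x,\delta)$ with $\int r(x,\delta)\,d\delta\le p(x)$. Let $M\ge0$ satisfy
\[
\int_{\mathbb{R}\setminus C}r(x,\delta)\,d\delta\ge M(x,|C|)
\]
for all $x$ and all Borel sets $C$ of finite measure. For any method valid over $\cE$ with mean length $L<\infty$, there is a random function $\ell(x)\ge0$ such that
\begin{equation} \label{primal}
\E\int\ell(x)p(x)\,dx=L,\qquad \E\int M(x,\ell(x))\,dx\le\eps .
\end{equation}
Consequently, for every $\lambda\ge0$,
\begin{equation} \label{dual}
L_\cE(\eps)\ge\int\inf_{\ell\ge0}\{\ell\,p(x)+\lambda M(x,\ell)\}\,dx-\lambda\eps .
\end{equation}
\end{lemma}

The simplest choice makes $u$ and $u'$ independent with density $p$. The density of $e$ given $\delta$ is then proportional to $p(\delta+e)p(\delta-e)$, which gives the following.

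\begin{theorem} \label{thm:half}
For every $\eps\in(0,1)$, we have $L_\cS(\eps)=q(\eps)$. Moreover, $L_\cU(\eps)=q(\eps)$ if $p$ is log-concave, and $L_\cN(\eps)=q(\eps)$ if $p$ is normal.
\end{theorem}

In these cases no other shrinkage constant, nonlinear centre or variable width can improve on the limiting length of the CSI.

\subsection{A closed-form interval for unimodal errors}

A symmetric error can put half its mass exactly where $y_j=\mu_j$, however far $\theta_j$ is from $\mu_j$. A symmetric unimodal error must also put mass at all the points between $u_j$ and $u_j'$. Such mass shows up in the distribution of the residuals.

\begin{lemma} \label{lem:one}
Let $u=\delta+e$ and $u'=\delta-e$, where $\delta$ is fixed and $e$ has a distribution in $\cU$. For $t\ge0$ and $\kappa\ge1$,
\begin{equation} \label{linear}
\Pr(|u'|>t+\kappa|u|)\le\frac{2}{\kappa+1}\Pr(|u|>t).
\end{equation}
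For $t\ge0$, $h>0$ and any Borel set $A\subseteq[-t,t]$,
\begin{equation} \label{cell}
\Pr(u\in A,~|u'|>t+h)\le\frac{|A|}{h}\Pr(t<|u|\le t+h).
\end{equation}
\end{lemma}

Equality holds in \eqref{linear} when $\kappa>1$, $t>0$ and $u$ is uniform on $[-t,(\kappa+1)t]$. Define the \emph{unimodal CSI} by
\begin{equation} \label{ucsi}
\cC_j(k,\kappa)=\dot\theta_j\pm\tfrac12\{t_j(k)+\kappa|u_j|\}.
\end{equation}

\begin{theorem} \label{thm:ucsi}
Let $1\le k\le m-1$ and $\kappa\ge1$. For any $\theta_1,\dots,\theta_m$ and independent errors with distributions in $\cU$,
\[
\frac1m\sum_{j=1}^m\Pr\{\theta_j\in\cC_j(k,\kappa)\}\ge1-\frac{2}{\kappa+1}\cdot\frac km .
\]
\end{theorem}

Thus adding a multiple of the unit's own residual permits a less extreme calibration quantile. Notice that \eqref{ucsi} gives bounded intervals at every level below one for any $m\ge2$, while the CSI needs $m\ge1/\eps$.

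\subsection{Histogram split-CSI}

Inequality \eqref{cell} allows the length to be a general function $R$ of $|u_j|$. Suppose $R(x)\ge x$ on $[0,T]$, and the units with $|u_j|>T$ are counted as missed. Summing \eqref{cell} over small cells suggests the benchmark
\begin{equation} \label{Lambda}
\Lambda(\eps)=\inf\Big\{2\int_0^TR(x)p(x)\,dx~:~\Pr(|u|>T)+4\int_0^Tp(R(x))\,dx<\eps\Big\}.
\end{equation}
The infimum is over finite $T>0$ and bounded, piecewise continuous $R$ with $R(x)\ge x$. We now attain it without knowing $p$.

Put $N=\lfloor m^{1/5}\rfloor$, $h=N^{-1/2}$, $J_1=[0,h]$, and $J_l=((l-1)h,lh]$ for $2\le l\le N$. A \emph{candidate} is a pair $(R,g)$ of functions on $[0,\infty)$. A constant candidate has $R\equiv t$ and $g=\one_{(t,\infty)}$. A histogram candidate is given by $1\le K<N$ and indices $\pi(l)\in\{l+1,\dots,N\}$ for $l\le K$, through
\[
R=\sum_{l=1}^K\pi(l)h\,\one_{J_l},\qquad g=\one_{(Kh,\infty)}+2\sum_{l=1}^K\one_{J_{\pi(l)}} .
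\]
For every $\delta$ and every error distribution in $\cU$, each candidate satisfies
\begin{equation} \label{cert}
\Pr\{|u'|>R(|u|)\}\le\E\,g(|u|).
\end{equation}
For a constant candidate this follows from symmetry. For a histogram candidate, sum \eqref{cell} over $l$, with $A=\{x:|x|\in J_l\}$ and $t=(\pi(l)-1)h$. The right side of \eqref{cert} involves only the observable residual. It can therefore be calibrated, in the spirit of conformal risk control (Angelopoulos et al., 2024).

\begin{center}
\begin{tabular}{lp{13.5cm}}
\multicolumn{2}{l}{\textit{Algorithm-H. Histogram split-CSI}}\\ \toprule
\multicolumn{2}{l}{Input: $\{(y_i,\mu_i):i\in s\}$, $m\ge2$, $\eps$, and $G_m=m\eps/2-8N\sqrt m$}\\
1: & if $G_m<0$, return \eqref{ucsi} with $k=1$ and $\kappa=\max\{1,\,2/(m\eps)-1\}$;\\
2: & divide $s$ into two parts by independent fair coins; do 3--5 for each part $S$;\\
3: & let $t_S$ be the $(\lfloor G_m\rfloor+1)$th largest of the $m$ numbers $|u_i|\one\{i\in S\}$;\\
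4: & among the histogram candidates and the constant candidate $t_S$, let $(R_S,g_S)$ minimise $\sum_{i\in S}R(|u_i|)$ subject to $\sum_{i\in S}g(|u_i|)\le G_m$, breaking ties in a fixed order;\\
5: & for $j\notin S$, let $\cC_j=\dot\theta_j\pm\frac12R_S(|u_j|)$;\\
\multicolumn{2}{l}{Output: $\cC_1,\dots,\cC_m$}\\ \bottomrule
\end{tabular}
\end{center}

Notice that the constant candidate $t_S$ always meets the constraint in step 4.

\begin{theorem} \label{thm:hist}
Algorithm-H is valid over $\cU$ for every $m\ge2$. As $m\to\infty$, the upper limit of its mean length at $p$ is at most $\min\{q(\eps),\Lambda(\eps)\}$. If also $p$ is convex on $[0,\infty)$ and $\E|u|<\infty$, then for every $\eps<1/2$,
\begin{equation} \label{sandwich}
\Lambda(2\eps)-\E|u|\le L_\cU(\eps)\le\Lambda(\eps).
\end{equation}
\end{theorem}

The bounds \eqref{sandwich} hold at a fixed level. They apply, for instance, to the densities $\frac a2(1+|x|)^{-a-1}$ with $a>1$.

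\subsection{Sharp length at high confidence levels}

Say that $p$ has \emph{tail index} $a\in(0,\infty]$ if
\[
p(zx)/p(x)\to z^{-a-1}\quad\text{as }x\to\infty,\quad\text{for every }z>1,
\]
where the limit is $0$ if $a=\infty$. Student's distribution with $a$ degrees of freedom has index $a$. Normal, exponential, stretched exponential and lognormal tails have index $\infty$. Let $a_*=(\sqrt5-1)/2$, the positive root of $a(a+1)=1$. We write $\sim$ if a ratio tends to one, and $\asymp$ if it stays between positive constants, which may depend on $p$.

\begin{theorem} \label{thm:main}
Let $p$ have tail index $a$, and let $\eps\to0$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $a=\infty$, then $L_\cU(\eps)\sim\rho(\eps)$.
\item If $a_*<a<\infty$, then
\[
L_\cU(\eps)\sim2^{\frac1{a+1}}\Big(\int_{\mathbb{R}}p(x)^{\frac{a+1}{a+2}}\,dx\Big)^{\frac{a+2}{a+1}}\rho(\eps).
\]
\item If $a<a_*$, then $L_\cU(\eps)\asymp\eps\,q(\eps)$.
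\item If $p$ is also a scale mixture of centred normal densities, then $L_\cN\sim L_\cU$ in case (i), and $L_\cN\asymp L_\cU$ in cases (ii) and (iii).
\end{enumerate}
Statements (i)--(iii) hold for $\Lambda$ as well. Hence Algorithm-H attains them when first $m\to\infty$ and then $\eps\to0$.
\end{theorem}

In (i) and (ii), the least favourable units have a distant $\theta_j$ and a uniform error just wide enough to reach across the bulk of the residuals. In (ii), the optimal length for a moderate residual $x$ is proportional to $p(x)^{-1/(a+2)}$. The resulting integral converges when $(a+1)^2>a+2$, which explains the threshold $a_*$. Below it, the mean length is dominated by the few units with very large residuals.

The closed-form interval already achieves much of this.

\begin{coro} \label{coro:ucsi}
Let $p$ have tail index $a>1$. One can choose $\kappa$, depending on $p$ and $\eps$, such that \eqref{ucsi} with $k=\lfloor m\eps(\kappa+1)/2\rfloor$ has limiting mean length $O(L_\cU(\eps))$ as $\eps\to0$. If $a=\infty$, it can be made $\{1+o(1)\}L_\cU(\eps)$.
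\end{coro}

\section{Illustration} \label{sec:illustration}

\paragraph{Outlying areas at the 95\% level}
Suppose the regression function fails in a tenth of the areas, so that $p$ is the density of $0.9\,\text{N}(0,1)+0.1\,\text{N}(0,\sigma^2)$ with $\sigma$ large. The limiting length of the CSI is $q(0.05)\ge0.674\sigma$ in every area. By Theorem \ref{thm:half}, no method valid under symmetry alone has a smaller mean length.

By Theorem \ref{thm:ucsi}, the interval \eqref{ucsi} with $\kappa=4$ and $k=\lfloor m/8\rfloor$ has coverage at least $95\%$ over $\cU$. Since $q(1/8)\le2.21$ for every $\sigma$, its limiting mean length is at most
\[
2.21+4\sqrt{2/\pi}\,(0.9+0.1\sigma)\le5.1+0.32\sigma .
\]
Among the nine tenths of regular areas it is at most $5.41$, however large $\sigma$ is.

\paragraph{Effect of the tails}
Table \ref{tab:tails} evaluates Theorems \ref{thm:half} and \ref{thm:main}. For the lognormal tail, $\log q=\sigma\sqrt{2\log(1/\eps)}+o(1)$ and $\log\rho=\log q-\sigma^2+o(1)$, so the CSI loses a constant factor. For the polynomial tails the factor is unbounded, although with three degrees of freedom the leading terms cross only beyond the $99.9\%$ level.

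\begin{table}[ht]
\centering
\caption{Lengths as $\eps\to0$, with rounded constants. The first row is exact at every level.} \label{tab:tails}
\begin{tabular}{lcc} \toprule
Residual density & CSI and $L_\cS$ & $L_\cU$\\ \midrule
Log-concave & $q$ & $q$\\
Proportional to $\exp(-|x|^b)$, $0<b<1$ & $\{\log(1/\eps)\}^{1/b}$ & $\{\log(1/\eps)\}^{1/b}$\\
Tail $c\,x^{-1}\exp\{-(\log x)^2/(2\sigma^2)\}$ & $q$ & $e^{-\sigma^2}q$\\
Student, 3 degrees of freedom & $1.3\,\eps^{-1/3}$ & $2.6\,\eps^{-1/4}$\\
Cauchy & $0.64\,\eps^{-1}$ & $5.0\,\eps^{-1/2}$\\
Student, $1/2$ degree of freedom & order $\eps^{-2}$ & order $\eps^{-1}$\\ \bottomrule
\end{tabular}
\end{table}

\section{Final remarks} \label{sec:final}

At the residual densities considered, the CSI makes full use of symmetry. Unimodality adds nothing if the residuals are log-concave, but it changes the order of the length if they have polynomial tails. For Student residuals with $a\ne a_*$, strengthening unimodality to normality gains at most a further constant factor. The interval \eqref{ucsi} is the one to use in practice. Algorithm-H shows that the bounds are attainable, but its allowance $8N\sqrt m$ is small only for very large $m$.

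We have not determined the order at $a=a_*$, the constant for $a<a_*$, or the constant under normal errors for finite $a$. The exact value of $L_\cU$ at a fixed level is also open when $p$ is not log-concave. Finally, all the coverage here is marginal over the units, and none is claimed for a particular area.

\appendix
\section{Proofs} \label{sec:proof}

We use a standard fact about order statistics. If $k/m\to\beta\in(0,1)$, the $k$th largest of $m$ IID copies of $|u|$ converges to $q(\beta)$ in $L^2$. It converges in probability because $p>0$. It exceeds $x$ with probability at most $\{3m\Pr(|u|>x)/k\}^k$, so the moment condition bounds its third moment for large $m$. The same argument, applied to $|u_i|\one\{i\in S\}$, gives $t_S\to q(\eps)$ in $L^2$. Write $\bar\Phi=1-\Phi$ for the standard normal tail.

\medskip\noindent
Proof of Lemma \ref{lem:lower}.
\begin{proof}
Complete $Q$ to a probability measure by adding pairs $(x,0)$, where $x$ has density $p(x)-\int r(x,\delta)\,d\delta$. Draw $m$ IID pairs $(\delta_i,e_i)$, and record which of the two parts each came from. Given these records and the $\delta_i$, the errors are independent with distributions in $\cE$. Hence \eqref{cvr} holds conditionally, and so unconditionally. The $u_i$ are IID with density $p$.

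Choose $j$ uniformly from $s$, and let $C(x)$ be the set $\cC_j-\mu_j$ computed with $u_j$ replaced by $x$. The random map $C(\cdot)$ is independent of the $j$th draw. Put $\ell(x)=|C(x)|$. This gives the equality in \eqref{primal}. Counting only the misses that come from $Q$ gives the inequality. Adding $\lambda$ times the inequality to the equality yields \eqref{dual}.

Zero errors are only a convenience. One may replace them by $\text{N}(0,\psi)$ errors and let $\psi\to0$. The distribution of the other $m-1$ residuals then converges in total variation, so the inequality in \eqref{primal} is preserved.
\end{proof}

\noindent
Proof of Theorem \ref{thm:half}.
\begin{proof}
Let $0<f\le p$ be even, continuous and nonincreasing on $[0,\infty)$. Put $w=\int f$ and $H(\ell)=w^{-1}\int_{|x|>\ell}f$. Let $(u,u')$ have density $f(x)f(x')/w$ under $Q$. The density of $e$ given $\delta$ is proportional to $f(\delta+e)f(\delta-e)$. It is always even, it is log-concave and hence unimodal if $f$ is log-concave, and it is normal if $f$ is proportional to a normal density.

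Given $u=x$, a set of measure $\ell$ for $\delta$ is a set of measure $2\ell$ for $u'$. The most probable such set is $[-\ell,\ell]$. We may therefore take
\begin{equation} \label{Mprod}
M(x,\ell)=f(x)H(\ell).
\end{equation}
Suppose $w>\eps$. Let $H(\ell_0)=\eps/w$ and $\lambda=w/\{2f(\ell_0)\}$. The convex function $\ell+\lambda H(\ell)$ is minimal at $\ell_0$. Since $p\ge f$, \eqref{dual} gives, for the corresponding class $\cE$,
\begin{equation} \label{prod}
L_\cE(\eps)\ge w\,H^{-1}(\eps/w).
\end{equation}
Taking $f=p$ proves the three lower bounds.

For the upper bound, $t_j(k)$ is independent of $e_j$. By \eqref{reflect} and symmetry, the CSI misses $\theta_j$ with probability $\Pr\{|u_j|>t_j(k)\}$. For any data,
\begin{equation} \label{count}
\#\{j:|u_j|>t_j(k)\}\le k,
\end{equation}
since the smallest of $k+1$ such absolute residuals would have $k$ others at least as large. So the CSI with $k=\lfloor m\eps\rfloor$ is valid over $\cS$, and its mean length tends to $q$.
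\end{proof}

\noindent
Proof of Lemma \ref{lem:one}.
\begin{proof}
Both inequalities are preserved under mixing and under a change of sign, and their left sides vanish if $e=0$. So let $u$ be uniform on $[v_0,v_1]$, with $v_0<v_1$ and $v_0+v_1\ge0$. For $x\in[v_0,v_1]$, the reflection $x'=v_0+v_1-x$ satisfies $-|x|\le x'\le v_1$. In particular, $|x'|>|x|$ implies $x'>0$.

For \eqref{linear}, let $x_1\le x_2$ be points of $[v_0,v_1]$ with $|x'|>t+\kappa|x|$; if there are none, there is nothing to prove. Put $d=x_2-x_1$. Since $v_1\ge x_1'=x_2'+d$,
\[
v_1>t+\kappa|x_1|\qquad\text{and}\qquad v_1>t+\kappa|x_2|+d .
\]
Adding them gives $2(v_1-t)>(\kappa+1)d$. If $v_0>t$, the second inequality and $x_2\ge v_0+d$ also give $v_1-v_0>(\kappa+1)d$. The set of such points therefore has measure at most $2\{v_1-\max(t,v_0)\}/(\kappa+1)$. Dividing by $v_1-v_0$ proves \eqref{linear}.

For \eqref{cell}, suppose some $x\in A\cap[v_0,v_1]$ has $|x'|>t+h$. Then $v_0\le x\le t$ and $v_1\ge x'>t+h$. Hence $\Pr(t<u\le t+h)=h/(v_1-v_0)$, while the left side is at most $|A|/(v_1-v_0)$.
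\end{proof}

\noindent
Proof of Theorem \ref{thm:ucsi}.
\begin{proof}
Condition on the other units and apply \eqref{reflect} and \eqref{linear} with $t=t_j(k)$. Then sum over $j$ and use \eqref{count}.
\end{proof}

\noindent
Proof of Theorem \ref{thm:hist}.
\begin{proof}
\emph{Validity.} If $G_m<0$, apply Theorem \ref{thm:ucsi}. Otherwise, let $\xi_i=\pm1$ be the coins, and let
\[
D=\sup_J\Big|\sum_{i\in s}\xi_i\one\{|u_i|\in J\}\Big|
\]
over all intervals $J$. Given the residuals, order the units by $|u_i|$. Then $D$ is at most twice the maximum absolute value of a simple random walk of $m$ steps. Doob's inequality gives $\E D^2\le16m$.

Condition on the split and on the residuals in $S$. By \eqref{cert}, the expected number of misses outside $S$ is at most $\E\sum_{j\notin S}g_S(|u_j|)$. Every $g$ is a sum of at most $2N$ indicators of intervals, so
\[
\E\sum_{j\notin S}g_S(|u_j|)\le G_m+2N\,\E D\le m\eps/2 .
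\]
Adding over the two parts gives \eqref{cvr}.

\emph{Length.} In the same way,
\[
\sum_{j\notin S}R_S(|u_j|)\le\sum_{i\in S}R_S(|u_i|)+(t_S+N^2h)D ,
\]
and the last term has expectation $O(N^{3/2}\sqrt m)=o(m)$. It remains to bound $\E V$, where $V=2m^{-1}\sum_{i\in S}R_S(|u_i|)$. By step 4, $V\le2|S|t_S/m$. So $V$ is uniformly integrable for large $m$, and $\limsup\E V\le q$.

Now fix $(T,R)$ feasible in \eqref{Lambda}. For large $m$, the choices $K=\lfloor T/h\rfloor$ and $\pi(l)=\lceil R(lh)/h\rceil+1$ define a histogram candidate $(\tilde R,\tilde g)$, because $R(lh)\ge lh$ and $Nh\to\infty$. Uniformly in $l$, $\Pr(|u|\in J_{\pi(l)})=2h\{p(R(lh))+o(1)\}$. Convergence of Riemann sums gives
\[
\E\tilde g(|u|)\to\Pr(|u|>T)+4\int_0^Tp(R(x))\,dx<\eps,\qquad \E\tilde R(|u|)\to2\int_0^TRp .
\]
The variables $2m^{-1}\sum_S\tilde g(|u_i|)$ and $2m^{-1}\sum_S\tilde R(|u_i|)$ have these expectations, and variances $O(N^2/m)$. Also $2G_m/m\to\eps$. So, for any $\eta>0$, with probability tending to one this candidate meets the constraint and $V\le2\int_0^TRp+\eta$. Uniform integrability gives $\limsup\E V\le\Lambda(\eps)$. In particular, $L_\cU\le\Lambda$ for every $p$.

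\emph{Lower bound in \eqref{sandwich}.} Let $p'$ be the right derivative, and give $(u,u')$ the density $-\frac12p'(|x|+|x'|)$. Its marginal density is $p$. As $|\delta+e|+|\delta-e|=2\max(|\delta|,|e|)$ and $-p'$ is nonincreasing, the distribution of $e$ given $\delta$ is in $\cU$. As in \eqref{Mprod}, we may take $M(x,\ell)=p(|x|+\ell)$.

Given a valid method of mean length $L<\infty$, put $\bar\ell(x)=\frac12\E\{\ell(x)+\ell(-x)\}$. By \eqref{primal} and Jensen's inequality,
\[
2\int_0^\infty\bar\ell\,p=L,\qquad 4\int_0^\infty p(x+\bar\ell(x))\,dx\le2\eps .
\]
A positive convex integrable $p$ is strictly decreasing on $[0,\infty)$. So $R(x)=x+\bar\ell(x)+\eta$ makes the inequality strict, and it stays strict after adding $\Pr(|u|>T)$ for $T$ large. Approximate $\bar\ell$ on $[0,T]$ by nonnegative continuous functions, in $L^1$ and almost everywhere. This yields $\Lambda(2\eps)\le\E|u|+L+\eta$. Let $\eta\to0$.
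\end{proof}

\noindent
Proof of Theorem \ref{thm:main}.
\begin{proof}
Since $L_\cU\le\Lambda$, we bound $L_\cU$ from below and $\Lambda$ from above. Notice that $\rho,q\to\infty$. If $a$ is finite and $B$ is fixed, monotonicity gives $p(\rho z+B)/\eps\to z^{-a-1}$ uniformly on compact subsets of $(0,\infty)$. If $a=\infty$, the limit is $\infty$ for $0<z<1$ and $0$ for $z>1$.

In case (ii), put
\[
I=\int_{\mathbb{R}}p^{(a+1)/(a+2)}<\infty,\qquad \tau=(2I)^{1/(a+1)},\qquad z_*(x)=\tau\,p(x)^{-1/(a+2)} .
\]
Then
\begin{equation} \label{zstar}
2\int_{\mathbb{R}}z_*^{-a-1}=1,\qquad \int_{\mathbb{R}}z_*\,p=\tau I ,
\end{equation}
and $\tau I$ is the constant in (ii). In case (i), put $z_*\equiv1$.

\medskip
\emph{Lower bounds in (i) and (ii).} Fix $B>0$. Let $W\ge0$ be convex, nonincreasing, Lipschitz and of compact support on $[0,\infty)$. Put
\[
r(x,\delta)=2\,|W'(2|\delta|)|\;\one\{|x-\delta|\le|\delta|+B\}.
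\]
Given $\delta$, the error is uniform on a symmetric interval. The marginal density of $u$ is $2W(0)$ for $|x|\le B$, and $W(|x|-B)$ for $|x|>B$. So Lemma \ref{lem:lower} applies with $\cE=\cU$, provided
\begin{equation} \label{fit}
2W(0)\le p(B)\qquad\text{and}\qquad W(v)\le p(v+B)\quad\text{for all }v\ge0 .
\end{equation}
For $|x|\le B$, the indicator equals one and $r(x,\delta)$ is nonincreasing in $|\delta|$. The best set of measure $\ell$ is thus $[-\ell/2,\ell/2]$, and we may take $M(x,\ell)=2W(\ell)$. Take $M=0$ for $|x|>B$.

We use $W(v)=\eps\,\omega(v/\rho)$ for a fixed function $\omega$, so that the first condition in \eqref{fit} holds for small $\eps$. Whenever the second holds too, \eqref{dual} with $\lambda=\nu\rho/\eps$ gives
\begin{equation} \label{scaled}
\frac{L_\cU(\eps)}{\rho}\ge\int_{-B}^B\inf_{z\ge0}\{z\,p(x)+2\nu\,\omega(z)\}\,dx-\nu .
\end{equation}

In case (i), fix $\nu>0$ and $\eta\in(0,1)$, and let $\omega(z)=p(0)(1-\eta-z)_+/(2\nu)$. Condition \eqref{fit} holds for small $\eps$, because $p((1-\eta)\rho+B)/\eps\to\infty$. The infimum in \eqref{scaled} is $(1-\eta)p(x)$. Letting $\eta,\nu\to0$ and $B\to\infty$ gives $\liminf L_\cU/\rho\ge1$.

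In case (ii), take $\nu=\tau^{a+2}/\{2(a+1)\}$, so that $z_*(x)$ minimises $zp(x)+2\nu z^{-a-1}$. Let $\omega_0(z)=z^{-a-1}$ for $z\ge z_*(0)$, continued by its tangent line to the left. Since $z_*(x)\ge z_*(0)$ and $\omega_0$ is convex, $z_*(x)$ also minimises $zp(x)+2\nu\omega_0(z)$. Let $\omega=(\omega_0-\eta)_+$. It has compact support, and $\omega(z)<z^{-a-1}$ for all $z>0$.

To check \eqref{fit}, choose $z_0>0$ with $z_0^{-a-1}>\omega(0)$. For small $\eps$, the inequality $\omega(z)\le p(\rho z+B)/\eps$ holds for $z\ge z_0$ by uniform convergence on the support, and for $z\le z_0$ by monotonicity. Since $\omega\ge\omega_0-\eta$, \eqref{scaled} gives
\[
\liminf\frac{L_\cU}{\rho}\ge\int_{-B}^B\big(z_*p+2\nu z_*^{-a-1}\big)\,dx-4B\nu\eta-\nu .
\]
Let $\eta\to0$ and then $B\to\infty$. By \eqref{zstar}, the right side tends to $\tau I$.

\medskip
\emph{Upper bounds in (i) and (ii).} Choose $a_*<b<\min(a,1)$, so that $b(1+b)>1$. For large $x$ we have $p(2x)\le2^{-1-b}p(x)$. Hence, for small $\eps$,
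\begin{equation} \label{potter}
p(\rho z)\le4\eps\,z^{-1-b}\qquad\text{for all }z\ge1 .
\end{equation}
The same argument with a slightly larger exponent shows $\E|u|^b<\infty$. For $\eta>0$ and $B\ge1$, take $T=\rho^{1/(1-b)}$ and
\[
R(x)=\begin{cases}(1+\eta)\rho\,z_*(x),&0\le x\le B,\\ \rho\,x^b,&B<x\le T.\end{cases}
\]
For small $\eps$, $R(x)\ge x$ on $[0,T]$. By \eqref{zstar} and \eqref{potter}, the three parts of the constraint in \eqref{Lambda} satisfy
\begin{align*}
\limsup_{\eps\to0}\frac4\eps\int_0^Bp(R(x))\,dx&\le(1+\eta)^{-a-1}<1,\\
\frac4\eps\int_B^Tp(R(x))\,dx&\le16\int_B^\infty x^{-b(1+b)}\,dx,\\
\frac1\eps\Pr(|u|>T)&\le\frac8b\,\rho\,(T/\rho)^{-b}=\frac8b\,\rho^{\,1-b^2/(1-b)}\to0 .
\end{align*}
The first bound is read as $0$ if $a=\infty$. So, for every sufficiently large $B$, the pair $(T,R)$ is feasible for small $\eps$. Its cost is at most
\[
\rho\Big\{(1+\eta)\int_{\mathbb{R}}z_*p+\E\big(|u|^b\one\{|u|>B\}\big)\Big\}.
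\]
Let $\eps\to0$, then $B\to\infty$, and then $\eta\to0$. This proves (i) and (ii).

\medskip
\emph{Case (iii).} Fix $\gamma\in(a,a_*)$. For large $x$ we have $p(2x)\ge2^{-1-\gamma}p(x)$, and $p$ is bounded above and below on compact sets. Hence, with $C$ denoting constants,
\begin{equation} \label{potter2}
p(x_1)\le C\,(x_2/x_1)^{1+\gamma}p(x_2)\qquad\text{for all }0<x_1\le x_2 .
\end{equation}
Karamata's theorem (Bingham et al., 1987, Sec.~1.5) gives $\Pr(|u|>T)\sim2Tp(T)/a$ as $T\to\infty$. In particular, $\Pr(|u|>zq)\sim z^{-a}\eps$ for fixed $z>0$.

For the upper bound, take $R(x)=T(x/T)^{a_*}\ge x$. Since $a_*(1+\gamma)<1$ and $a_*>\gamma$, \eqref{potter2} gives
\begin{align*}
\int_0^Tp(R(x))\,dx&\le CTp(T)\int_0^1v^{-a_*(1+\gamma)}\,dv=O\{Tp(T)\},\\
\int_0^TR(x)p(x)\,dx&\le CT^2p(T)\int_0^1v^{a_*-1-\gamma}\,dv=O\{T^2p(T)\}.
\end{align*}
With $T=zq$ and $z$ a large constant, the pair is feasible for small $\eps$, and its cost is $O(\eps q)$.

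For the lower bound, monotonicity and \eqref{potter2} give $c>0$ such that
\[
f(x):=c\,p(\sigma)\exp\{-x^2/(2\sigma^2)\}\le p(x)\qquad\text{for all $x$ and all $\sigma>0$}.
\]
Its mass is $w=c\sqrt{2\pi}\,\sigma p(\sigma)$. With $\sigma=zq$ and $z$ a small constant, $w\ge2\eps$ for small $\eps$. Then \eqref{prod} gives $L_\cU\ge L_\cN\ge2\eps\,zq\,\Phi^{-1}(3/4)$. This proves (iii), and also (iv) in that case.

\medskip
\emph{Statement (iv) in cases (i) and (ii).} As $L_\cN\le L_\cU$, only lower bounds are needed. For a normal scale mixture, $v\mapsto p(\sqrt v)$ is a Laplace transform. Its logarithm is therefore convex, with a negative derivative. The tangent at $v=x_0^2>0$ gives a $\sigma>0$ such that
\[
f(x):=p(x_0)\exp\{(x_0^2-x^2)/(2\sigma^2)\}\le p(x)\qquad\text{for all }x .
\]
By \eqref{Mprod}, Lemma \ref{lem:lower} applies with $\cE=\cN$ and $M(x,\ell)=2f(x)\bar\Phi(\ell/\sigma)$. For $\eta\in(0,1)$, put
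\[
c_\eta=\inf_{t\ge0}2e^{(1-\eta)t^2/2}\,\bar\Phi((1-\eta)t),
\]
which is positive because $1-\eta>(1-\eta)^2$. If $|x|\le\sqrt\eta\,x_0$ and $\ell\le(1-\eta)x_0$, taking $t=x_0/\sigma$ shows $M(x,\ell)\ge c_\eta p(x_0)$. With $\lambda=x_0p(0)/\{c_\eta p(x_0)\}$, the infimum in \eqref{dual} is thus at least $(1-\eta)x_0p(x)$ for these $x$. Hence
\[
L_\cN(\eps)\ge x_0\Big\{(1-\eta)\Pr(|u|\le\sqrt\eta\,x_0)-\frac{p(0)\,\eps}{c_\eta\,p(x_0)}\Big\}.
\]
Take $x_0=z\rho$ with $0<z<1$. If $a$ is finite, then $\eps/p(x_0)\to z^{a+1}$, and a small fixed $z$ gives $\liminf L_\cN/\rho>0$. If $a=\infty$, then $\eps/p(x_0)\to0$, and letting $z\to1$ and $\eta\to0$ gives $\liminf L_\cN/\rho\ge1$.
\end{proof}

\noindent
Proof of Corollary \ref{coro:ucsi}.
\begin{proof}
Take $\kappa=\eta\rho$ with $\eta>0$ fixed. Since $\eps\rho=\rho p(\rho)\to0$, for small $\eps$ we have $\kappa\ge1$ and $\eps(\kappa+1)/2<1$. The limiting mean length is $q(\eps(\kappa+1)/2)+\kappa\E|u|$. It is at most $(z_1+\eta\E|u|)\rho$ whenever
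\[
\Pr(|u|>z_1\rho)=2\rho\int_{z_1}^\infty p(\rho z)\,dz\le\eps\eta\rho/2 .
\]
By \eqref{potter}, this holds for a large constant $z_1$. If $a=\infty$, dominated convergence shows that it holds with $z_1=1+\eta$ for small $\eps$, and we let $\eta\to0$ sufficiently slowly. Theorem \ref{thm:main} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abbott} Abbott, J.H. and Rosenblatt, J.I. (1962). Two stage estimation with one observation on the first stage. \textit{Annals of the Institute of Statistical Mathematics}, 14:229--235.

\bibitem{crc} Angelopoulos, A.N., Bates, S., Fisch, A., Lei, L. and Schuster, T. (2024). Conformal risk control. \textit{International Conference on Learning Representations}.

\bibitem{akp} Armstrong, T.B., Koles\'ar, M. and Plagborg-M{\o}ller, M. (2022). Robust empirical Bayes confidence intervals. \textit{Econometrica}, 90:2567--2602.

\bibitem{barber} Barber, R.F. (2020). Is distribution-free inference possible for binary regression? \textit{Electronic Journal of Statistics}, 14:3487--3524.

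\bibitem{bgt} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \textit{Regular Variation}. Cambridge University Press.

\bibitem{dj} Dharmadhikari, S. and Joag-Dev, K. (1988). \textit{Unimodality, Convexity, and Applications}. Academic Press.

\bibitem{edelman} Edelman, D. (1990). A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. \textit{The American Statistician}, 44:285--287.

\bibitem{fh} Fay, R.E. and Herriot, R.A. (1979). Estimates of income for small places: An application of James-Stein procedures to census data. \textit{Journal of the American Statistical Association}, 74:269--277.

\bibitem{lei} Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R.J. and Wasserman, L. (2018). Distribution-free predictive inference for regression. \textit{Journal of the American Statistical Association}, 113:1094--1111.

\bibitem{mc} Medarametla, D. and Cand\`es, E. (2021). Distribution-free conditional median inference. \textit{Electronic Journal of Statistics}, 15:4625--4658.

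\bibitem{portnoy} Portnoy, S. (2019). Invariance, optimality, and a 1-observation confidence interval for a normal mean. \textit{The American Statistician}, 73:10--15. See also arXiv:1702.05545.

\bibitem{pratt} Pratt, J.W. (1961). Length of confidence intervals. \textit{Journal of the American Statistical Association}, 56:549--567.

\bibitem{vovk} Vovk, V., Gammerman, A. and Shafer, G. (2005). \textit{Algorithmic Learning in a Random World}. Springer.

\bibitem{xie} Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.

\bibitem{zhang} Zhang, L.-C. (2007). Finite population small area interval estimation. \textit{Journal of Official Statistics}, 23:223--237.

\bibitem{zt} Zhang, L.-C. and Tuoto, T. (2026). Conformal confidence intervals with an application to small area estimation. arXiv:2608.02766.

\bibitem{zheng} Zheng, M., Zhou, W. and Zhu, S. (2026). Conformal inference for latent variables. arXiv:2608.03607.

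\end{thebibliography}
\end{document}
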